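# Variance Scaling Has an Optimal Extension to Correlated Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When binary features are orthogonal, scaling each one by its variance makes the lasso keep or discard it according to the size of its effect alone, whatever its class balance. We ask how much of this property any penalty can retain when the features are correlated, and answer the question exactly for every full-rank design. The least possible ratio between the largest discarded and the smallest retained effect equals the length of a longest coordinate descent path. This optimum, taken over all convex and nonconvex penalties, is attained by an explicit norm that reduces to variance scaling in the orthogonal case. Its estimator is sign consistent without an irrepresentable condition. We then prove that, for binary features, the optimal ratio is bounded in terms of the number of features alone, uniformly over all class balances and dependence structures. In contrast, no normalization of the lasso or elastic net has a finite ratio even for one balanced four-level factor. Under weak dependence, variance scaling itself is optimal to first order.

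## 1 Introduction

Given a design \(X\in\{0,1\}^{n\times p}\), a response \(y\), and a penalty \(h\), regularized least squares solves

\[
\operatorname*{minimize}_{\beta_0\in\mathbb R,\ b\in\mathbb R^p}\ \frac1{2n}\lVert y-\beta_0-Xb\rVert_2^2+h(b). \tag{1}
\]

Normalizing the features amounts to changing \(h\). Larsson and Wallin (2025) showed that the usual normalizations make the lasso's shrinkage depend on the *class balance* \(q_j\), the proportion of ones in feature \(j\). They also found a remedy for orthogonal designs. With *variance scaling*, \(h(b)=\lambda\sum_j q_j(1-q_j)|b_j|\), every least-squares coefficient is soft-thresholded at the same level \(\lambda\).

To see what dependence does to this remedy, take the three dummies of a balanced four-level factor, with no noise and \(\lambda=1\). The variance-scaled lasso estimates the effects \((3,3,3)\) as \((0,0,0)\), but it estimates \((0.01,-2,-2)\) as \((0.01,-0.5,-0.5)\). An effect of size 3 is discarded in one case, and an effect of size 0.01 is kept in the other. As we will see, other scaling factors do not help. We therefore ask: **if the penalty may be any function, chosen with full knowledge of the design, how nearly can it select features by effect size alone?**

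Earlier work on selection mostly fixes the penalty and asks which designs suit it. This leads to the irrepresentable condition (Zhao and Yu, 2006), its weighted form (van de Geer et al., 2011), and its analogues for polyhedral penalties (Graczyk et al., 2023). The condition can be avoided by leaving the class (1): one can let the penalty depend on the response (Zou, 2006), threshold after fitting (Meinshausen and Yu, 2009), or change the loss (Jia and Rohe, 2015). Closest in spirit to our question, Hejný et al. (2024) adjust the weights of the fused lasso to repair its pattern recovery for independent features. We know of no earlier result that optimizes selection over all penalties for a general design.

We make the following contributions.

1. We solve the problem exactly for every full-rank design and construct a norm that attains the optimum. Nonconvex penalties can do no better (Section 3.1).
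2. We show that the optimum is bounded uniformly over all designs with \(p\) binary features, however imbalanced or nearly collinear they are (Section 3.2).
3. We identify the measure of dependence that governs the problem, and show that variance scaling is optimal to first order in it (Section 3.3).
4. We apply the results to pairs of features, dichotomized normal features, and categorical features (Section 4).

## 2 Selection Windows

Let \(\Sigma\) be the uncorrected sample covariance matrix of the features, assumed positive definite throughout. Our results apply equally when \(\Sigma\) is the covariance of any distribution on \(\{0,1\}^p\). We write

\[
A=\Sigma^{-1},\qquad \nu_j=\Sigma_{jj}=q_j(1-q_j),\qquad \langle a,b\rangle=a^\top\Sigma b,\qquad \lVert b\rVert^2=\langle b,b\rangle,
\]

and \(\operatorname S_\lambda(t)=\operatorname{sign}(t)\max(|t|-\lambda,0)\). Let \(z\) be the vector of least-squares slopes. We call its entries the *effects*, since \(z\) is the true coefficient vector when there is no noise. Eliminating the intercept turns (1) into

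\[
\hat\beta(z)\in\operatorname*{arg\,min}_{b}\ \tfrac12\lVert z-b\rVert^2+h(b). \tag{2}
\]

A *penalty* is any \(h:\mathbb R^p\to\mathbb R\cup\{\infty\}\) for which (2) attains a finite minimum at every \(z\). It may depend on \(X\), but not on \(y\). Ties may be broken in any way.

**Definition 1 (Selection window).** Let \(0<\lambda\le\lambda'<\infty\). A penalty has the *window* \([\lambda,\lambda']\) if, for every \(z\) and \(j\),

\[
|z_j|\le\lambda\ \Longrightarrow\ \hat\beta_j(z)=0,
\qquad
|z_j|>\lambda'\ \Longrightarrow\ \hat\beta_j(z)\ne0 .
\]

The *ratio* of the window is \(\lambda'/\lambda\).

Class balances and other features can influence the selection of an effect only when its size lies inside the window. In an orthogonal design, the lasso with scaling factors \(\nu_j^\delta\) has best ratio \((\max_j\nu_j/\min_j\nu_j)^{|1-\delta|}\). This measures the class-balance bias, and it equals one for variance scaling.

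The next result, a quantitative form of the weighted irrepresentable condition, shows the limits of normalization. Let \(\gamma\) be the spectral radius of the matrix of absolute partial correlations \(|A_{jl}|/\sqrt{A_{jj}A_{ll}}\), with its diagonal set to zero.

**Proposition 2.1.** *Let \(h(b)=\sum_j s_j|b_j|+\frac12\sum_j w_jb_j^2\), with any \(s_j>0\) and \(w_j\ge0\). If \(\gamma\ge1\), then \(h\) has no window. If \(\gamma<1\), every window of \(h\) has ratio at least \((1+\gamma)/(1-\gamma)\).*

All proofs are in Appendix B.

## 3 The Elimination Norm

Let \(\tau_j=1/A_{jj}\), the variance of feature \(j\) that remains after regressing it on the other features. Put

\[
u_j=\tau_jAe_j,\qquad D_jb=b-b_ju_j .
\]

The \(j\)th entry of \(u_j\) is one, and \(\langle u_j,b\rangle=\tau_jb_j\). Hence \(D_j\) is the \(\Sigma\)-orthogonal projection onto \(\{b:b_j=0\}\). In regression terms, it drops feature \(j\) and refits all the others. We charge \(\tau_j|b_j|\) for this step. A refit can revive a feature that was dropped earlier, so the process can continue indefinitely.

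**Definition 2 (Elimination norm).** For \(b\in\mathbb R^p\) and indices \(j_1,\dots,j_T\), let \(b^0=b\) and \(b^t=D_{j_t}b^{t-1}\). Define

\[
N(b)=\sup_{T,\,j_1,\dots,j_T}\ \sum_{t=1}^T\tau_{j_t}\bigl|b^{t-1}_{j_t}\bigr|,
\qquad
\Gamma=\Gamma(\Sigma)=\max_kN(Ae_k).
\]

In an orthogonal design, \(N(b)=\sum_j\nu_j|b_j|\) and \(\Gamma=1\), so we recover variance scaling. In general, each step changes one coordinate of \(\Sigma b\), by exactly the amount charged. Thus \(\Gamma\) is the supremum of the \(\ell_1\) lengths of the paths that exact coordinate descent on \(x\mapsto x^\top Ax\) can take from a standard basis vector.

Measuring a vector by the total variation of its trajectories is a device from the stability theory of matrix products (Vladimirov et al., 2000). Invariant convex sets similar to the dual ball of \(N\) appear in work on the Skorokhod problem (Dupuis and Ishii, 1991). Here we show that this construction solves the selection problem.

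### 3.1 The Optimal Penalty

**Theorem 3.1.** *The function \(N\) is a norm, and the following hold for every \(\lambda>0\).*

*(a) With \(h=\lambda N\), for every \(z\) and \(j\) there is a \(\lambda_j\in[\lambda,\Gamma\lambda]\) such that*

\[
\hat\beta_j(z)=\operatorname S_{\lambda_j}(z_j).
\]

*In particular, \(\lambda N\) has the window \([\lambda,\Gamma\lambda]\).*

*(b) No penalty, convex or not, has a window with ratio less than \(\Gamma\).*

*(c) If \(h\) is convex, \(h(0)=0\), and \(\hat\beta_j(z)=0\) whenever \(|z_j|\le\lambda\), then \(h\ge\lambda N\).*

*(d) Over all penalties,*

\[
\min_h\ \sup_z\ \max_j\bigl|\hat\beta_j(z)-\operatorname S_\lambda(z_j)\bigr|
=\lambda\,\frac{\Gamma-1}{\Gamma+1},
\]

*and the minimum is attained by \(h=2\lambda N/(\Gamma+1)\).*

By (a), the estimator never reverses the sign of a least-squares coefficient and never inflates it. By (c), \(\lambda N\) is the pointwise smallest convex penalty that discards every effect of size at most \(\lambda\). Part (d) gives the exact distance between regularized regression and the estimator that is free of class-balance bias.

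**Corollary 3.2.** *Suppose that \(y=\beta_0^*+X\beta^*+\varepsilon\), with independent \(\operatorname{Normal}(0,\sigma^2)\) errors. Let \(0<\alpha<1\) and take \(h=\lambda N\), where*

\[
\lambda=\sigma\sqrt{\frac{2\log(2p/\alpha)}{n\min_j\tau_j}}.
\]

*With probability at least \(1-\alpha\), no feature with \(\beta_j^*=0\) is selected, and every feature with \(|\beta^*_j|>(\Gamma+1)\lambda\) is selected with the correct sign.*

The only condition on the design is full rank.

### 3.2 Arbitrary Class Balances

Theorem 3.1 would be of little help against class-balance bias if \(\Gamma\) diverged as features became rare. It does not.

**Theorem 3.3.** *Let \(\Gamma_p\) be the supremum of \(\Gamma(\Sigma)\) over all distributions on \(\{0,1\}^p\) with positive definite covariance. Then*

\[
\Gamma_p<\infty\quad\text{for every }p.
\]

*Moreover, \(\Gamma_2=3\), and \(\Gamma_p\ge p^{(1/2-o(1))p}\) as \(p\to\infty\).*

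For one fixed design, finiteness is a known property of iterated projections (Aharoni et al., 1984; Meshulam, 1996; Güntürk and Thao, 2023), recently extended to polyhedra by Bauschke and Tung (2025). Those results concern a fixed configuration. Here the angles between the hyperplanes may tend to zero and the variances may lie on arbitrarily different scales. Uniformity of this kind is known for a *single* weighted projection (Stewart, 1989; Todd, 1990). Theorem 3.3 establishes it for arbitrarily long sequences of projections.

The proof uses Theorem 3.1(b) in reverse. We construct a nonconvex penalty, resembling best-subset selection, whose window is bounded uniformly. The elimination norm must then do at least as well.

### 3.3 Weak Dependence

For \(j\ne k\), define the *influence* of feature \(k\) on feature \(j\), and the largest total influence, by

\[
B_{kj}=\frac{\Sigma_{kj}}{\nu_k}=\Pr(x_j=1\mid x_k=1)-\Pr(x_j=1\mid x_k=0),
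\qquad
\eta=\max_k\sum_{j\ne k}|B_{kj}|,
\]

where \(x\) is a random row of the design.

**Theorem 3.4.** *For every design, \(\Gamma\ge1+2\eta\), with equality when \(p=2\). If \(\eta<1/2\), the variance-scaled lasso has a window with ratio \(1/(1-2\eta)\), and hence*

\[
1+2\eta\le\Gamma\le\frac1{1-2\eta}.
\]

Selection by effect size alone is therefore possible if and only if the features are uncorrelated. When \(\eta\) is small, no penalty improves on the ratio of variance scaling by more than \(O(\eta^2)\), whatever the number of features.

## 4 Examples

Table 1 compares normalization with the optimal penalty.

**Table 1.** Best window ratios. The middle column covers every normalization of the lasso and every weighted elastic net.

| Design | Normalization | Elimination norm |
|---|---|---|
| Uncorrelated features | \(1\) | \(1\) |
| Two features with correlation \(\rho\) | at least \(\frac{1+\lvert\rho\rvert}{1-\lvert\rho\rvert}\) | \(1+2\eta\le3\) |
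| Balanced factor, cumulative coding | at least \(\cot^2\frac{\pi}{2p+2}\sim\frac{4p^2}{\pi^2}\) | \(p\) |
| Balanced factor, \(p\ge3\) dummies | no window | at most \(p\) |

### 4.1 Two Features

For \(p=2\), the norm has the closed form (Appendix B.5)

\[
N(b)=\max_{(j,k)\in\{(1,2),(2,1)\}}\Bigl\{\tau_j|b_j|+(1+|B_{kj}|)\,|(\Sigma b)_k|\Bigr\}. \tag{3}
\]

Fix the odds ratio \(\psi\ge1\) between the features and let their class balances vary. Each influence is a difference between two probabilities whose logits differ by \(\log\psi\). It is largest when the logits are \(\pm\frac12\log\psi\), where it equals \((\sqrt\psi-1)/(\sqrt\psi+1)\). At the worst class balance, the unavoidable error in Theorem 3.1(d) is therefore exactly

\[
\frac\lambda2\Bigl(1-\frac1{\sqrt\psi}\Bigr).
\]

### 4.2 Dichotomized Normal Features

Larsson and Wallin (2025) support the orthogonality assumption partly by noting that correlations with a dichotomized normal variable vanish as it becomes imbalanced. Influences behave differently.

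Let \(x_j=\mathbf 1[Z_j>t_j]\), where \(Z\) is a nondegenerate normal vector with standard marginals. Suppose that \(Z_k\) has nonzero correlation with \(d\) other coordinates. For each of them, take \(t_j=\pm t\) according to the sign of that correlation. As \(t_k\to\infty\), the probability \(\Pr(x_j=1\mid x_k=1)\) tends to one or zero, respectively, while \(\Pr(x_j=1\mid x_k=0)\to1-\Phi(t_j)\). Hence \(|B_{kj}|\to\Phi(t)\). Letting \(t\to\infty\) in Theorem 3.4 gives

\[
\sup_{t_1,\dots,t_p}\Gamma\ge1+2d.
\]

This holds however weak the latent correlations are, and even though \(\operatorname{Corr}(x_k,x_j)=B_{kj}\sqrt{\nu_k/\nu_j}\to0\).

### 4.3 Categorical Features

A factor with \(p+1\) levels can be coded by the dummies \(\mathbf 1[\text{level}=j]\) or by the cumulative indicators \(\mathbf 1[\text{level}\le j]\), for \(j=1,\dots,p\).

**Proposition 4.1.** *Suppose that the levels are equally frequent. With dummy coding, \(\gamma=(p-1)/2\) and \(\Gamma\le p\). With cumulative coding, \(\gamma=\cos(\pi/(p+1))\) and \(\Gamma=p\).*

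For the factor in the introduction, the elimination norm thus discards every effect of size at most \(\lambda\) and keeps every effect larger than \(3\lambda\).

## 5 Discussion

We have determined how much of the benefit of variance scaling survives dependence between features. Exact selection by effect size requires orthogonality. Selection up to a factor independent of the class balances is always possible, and one norm achieves the best factor for each design. Rescaling individual features is enough to first order under weak dependence, but it can fail entirely for ordinary categorical data.

The results have three limitations. First, they require a full-rank design. For \(p\ge n\), a window would have to be defined on sparse effects only. Second, we do not give an efficient algorithm for \(N\) in general. Thresholding the least-squares estimate directly is simpler and has ratio one, although Theorems 3.1 and 3.4 show that no penalty reproduces it for correlated features. Our results describe what penalization itself can achieve. Third, our upper bound on \(\Gamma_p\) is at least doubly exponential, and we leave its true growth open.

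## A Additional Theory

Nothing in this appendix assumes that \(N\) or \(\Gamma\) is finite.

### A.1 The Dual Ball

For \(|a|\le1\), define the *move*

\[
M_{j,a}\,r=D_jr+au_j=r+(a-r_j)u_j,
\]

which projects \(r\) onto the hyperplane \(\{r_j=a\}\). Let \(C\) be the closed convex hull of the points reachable from the origin in finitely many moves. This set is symmetric. It is invariant under every move, since moves are continuous and affine. It contains \(\pm u_1,\dots,\pm u_p\), so the origin is an interior point.

**Lemma A.1.** *We have \(N(b)=\sup_{r\in C}\langle r,b\rangle\) and \(\Gamma=\sup_{r\in C}\lVert r\rVert_\infty\).*

*Proof.* Since \(D_j\) is self-adjoint, \(\langle M_{j,a}r,b\rangle=\langle r,D_jb\rangle+a\tau_jb_j\). By iteration,

\[
\bigl\langle M_{j_1,a_1}\cdots M_{j_T,a_T}0,\ b\bigr\rangle=\sum_{t=1}^Ta_t\tau_{j_t}b^{t-1}_{j_t}.
\]

Taking the supremum over the \(a_t\) and the indices proves the first identity. The second follows from \(\langle r,Ae_k\rangle=r_k\) and symmetry. ∎

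### A.2 Effects That Every Penalty Must Discard

For any penalty, the function

\[
H(z)=\max_b\Bigl\{\langle z,b\rangle-\tfrac12\lVert b\rVert^2-h(b)\Bigr\}
\]

is finite and convex, hence continuous. The maximum is attained at \(\hat\beta(z)\), so

\[
H(z')\ge H(z)+\langle\hat\beta(z),z'-z\rangle\qquad\text{for all }z,z'. \tag{4}
\]

This is the standard subgradient property of proximal maps, which does not require a convex penalty (Gribonval and Nikolova, 2020).

**Lemma A.2.** *Suppose that \(\hat\beta_j(z)=0\) whenever \(|z_j|\le\lambda\). Then \(H=H(0)\) on \(\lambda C\), and \(\hat\beta=0\) in the interior of \(\lambda C\). Consequently, every window \([\lambda,\lambda']\) satisfies \(\lambda'\ge\Gamma\lambda\).*

*Proof.* As \(\hat\beta(0)=0\), (4) shows that \(H\) is minimized at the origin. Let \(r'=M_{j,a}r\). Then \(|\lambda r'_j|\le\lambda\), so \(\hat\beta_j(\lambda r')=0\). Because \(r-r'\) is a multiple of \(u_j\), we get \(\langle\hat\beta(\lambda r'),r-r'\rangle=0\), and (4) gives \(H(\lambda r')\le H(\lambda r)\).

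It follows that \(H(\lambda r)=H(0)\) at every reachable \(r\). The minimizers of \(H\) form a closed convex set, so they include \(\lambda C\). At an interior point of that set, (4) forces \(\hat\beta=0\).

Finally, \(t\lambda r\) is such an interior point for all \(r\in C\) and \(0\le t<1\). Hence \(t\lambda\lVert r\rVert_\infty\le\lambda'\), and Lemma A.1 completes the proof. ∎

### A.3 Two Facts About Projections

We use the following published results.

**(P1)** The powers of a product of orthogonal projections onto finitely many subspaces converge to the orthogonal projection onto their intersection (Halperin, 1962).

**(P2)** The solution of a full-rank weighted least-squares problem is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle, 1990).

Fix a finite set \(V\subset\mathbb R^p\) and a subspace of \(\mathbb R^p\). If \(\Sigma=\sum_{v\in V}\pi_vvv^\top\) with \(\pi_v\ge0\), then \(\Sigma\)-orthogonal projection onto that subspace is a least-squares problem with weights \(\pi_v\). By (P2), its Euclidean operator norm is bounded uniformly over all weights for which \(\Sigma\) is positive definite.

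## B Proofs

### B.1 Proof of Proposition 2.1

The numbers

\[
a_j=\sum_{l\ne j}\frac{|A_{jl}|s_l}{A_{jj}s_j}
\]

are the row sums of a nonnegative matrix similar to the one defining \(\gamma\). Hence \(a_j\ge\gamma\) for some \(j\), which we fix.

Choose \(g^\pm\) with \(g^\pm_j=s_j\) and, for \(l\ne j\), with \(|g^\pm_l|=s_l\) and \(A_{jl}g_l^\pm=\pm|A_{jl}|s_l\). Put \(z^\pm=Ag^\pm\), so that \(z^\pm_j=A_{jj}s_j(1\pm a_j)\). The optimality conditions for (2) give

\[
\hat\beta(z^+)=0,\qquad
\hat\beta\bigl(z^-+te_j+tw_jAe_j\bigr)=te_j\quad(t>0).
\]

The first identity shows that any window has \(\lambda'\ge z_j^+\). The second shows that feature \(j\) can be selected with \(z_j\) anywhere in \((z_j^-,\infty)\), so \(0<\lambda\le z^-_j\). Thus \(\gamma\le a_j<1\) and \(\lambda'/\lambda\ge(1+a_j)/(1-a_j)\ge(1+\gamma)/(1-\gamma)\). ∎

### B.2 Proof of Theorem 3.1

Appendix B.4 proves that \(\Gamma<\infty\) using only Appendix A. The set \(C\) is therefore a symmetric convex body, and \(N\) is a norm by Lemma A.1.

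**Part (a).** Put \(r=(z-\hat\beta)/\lambda\). Since \(N\) is the support function of \(C\), optimality in (2) means that \(r\) belongs to \(C\) and maximizes \(\langle\cdot,\hat\beta\rangle\) there. Comparing \(r\) with \(M_{j,a}r\in C\) gives

\[
(a-r_j)\,\tau_j\hat\beta_j\le0\qquad\text{for all }|a|\le1.
\]

If \(\hat\beta_j\ne0\), take \(a=\operatorname{sign}\hat\beta_j\) to obtain \(1\le r_j\operatorname{sign}\hat\beta_j\le\Gamma\). As \(z_j=\hat\beta_j+\lambda r_j\), the claim holds with \(\lambda_j=\lambda|r_j|\). If \(\hat\beta_j=0\), then \(|z_j|=\lambda|r_j|\le\Gamma\lambda\), and it holds with \(\lambda_j=\Gamma\lambda\).

**Part (b).** This is Lemma A.2.

**Part (c).** By Lemma A.2, \(H=H(0)=0\) on \(\lambda C\). For \(r\in C\) and \(0<t\le1\), it follows that

\[
t\lambda\langle r,b\rangle-\tfrac12t^2\lVert b\rVert^2\le h(tb)\le t\,h(b).
\]

Divide by \(t\), let \(t\to0\), and take the supremum over \(r\).

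**Part (d).** By (a), the thresholds of the stated penalty lie within \(\lambda(\Gamma-1)/(\Gamma+1)\) of \(\lambda\). This proves the upper bound.

For the lower bound, suppose that some penalty has error at most \(\epsilon<\lambda\). Put \(R(z)=z-\hat\beta(z)\). Then

\[
\lVert R(z)\rVert_\infty\le\lambda+\epsilon,\qquad
R_j(z)\operatorname{sign}z_j\ge\lambda-\epsilon\quad\text{if }|z_j|\ge\lambda.
\]

Let \(G(z)=\frac12\lVert z\rVert^2-H(z)\). By (4), \(G\) is locally absolutely continuous on every line, with derivative \(\langle R,v\rangle\) almost everywhere when the line has direction \(v\). Therefore

\[
|G(z)-G(0)|\le(\lambda+\epsilon)\lVert\Sigma z\rVert_1 .
\]

Since the \(j\)th entry of \(D_jz+tu_j\) is \(t\), we also have

\[
G(z)-G(D_jz)=\tau_j\int_0^{z_j}R_j(D_jz+tu_j)\,dt
\ge(\lambda-\epsilon)\tau_j|z_j|-2\lambda^2\tau_j .
\]

Fix an elimination sequence starting at \(b^0=Ae_k\). Sum the last inequality along the scaled sequence \(sb^0,\dots,sb^T\), divide by \(s\), and let \(s\to\infty\). This gives

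\[
(\lambda-\epsilon)\sum_{t=1}^T\tau_{j_t}\bigl|b^{t-1}_{j_t}\bigr|
\le(\lambda+\epsilon)\bigl(1+\lVert\Sigma b^T\rVert_1\bigr).
\]

Appending cyclic sweeps through all indices cannot decrease the left side, and it sends the endpoint to zero by (P1). Taking suprema yields \((\lambda-\epsilon)\Gamma\le\lambda+\epsilon\), as required. ∎

### B.3 Proof of Corollary 3.2

We have \(z_j\sim\operatorname{Normal}(\beta_j^*,\sigma^2/(n\tau_j))\). A union bound gives \(\lVert z-\beta^*\rVert_\infty\le\lambda\) with probability at least \(1-\alpha\). On this event, both claims follow from Theorem 3.1(a). ∎

### B.4 Proof of Theorem 3.3

For finiteness, we construct a penalty with a window \([1,L_p]\), where \(L_p\) depends only on \(p\). Lemma A.2 then gives \(\Gamma\le L_p\). In this proof, \(F^\perp\) denotes the *Euclidean* orthogonal complement of a subspace \(F\), and \(\Pi_F\) denotes the \(\Sigma\)-orthogonal projection onto \(F^\perp\).

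**Step 1: ordering the scales.** Let \(V=\{-1,0,1\}^p\), and let \(x,x'\) be independent draws of the feature vector. Then

\[
\Sigma=\sum_{v\in V}\pi_vvv^\top,\qquad \pi_v=\tfrac12\Pr(x-x'=v).
\]

Set \(U_0=\{0\}\). For \(\ell=1,\dots,p\), choose \(v_\ell\in V\setminus U_{\ell-1}\) of largest weight, and put

\[
\omega_\ell=\pi_{v_\ell},\qquad U_\ell=\operatorname{span}(v_1,\dots,v_\ell).
\]

Since \(\Sigma\) is positive definite, \(\omega_1\ge\dots\ge\omega_p>0\). By construction,

\[
\lVert d\rVert^2\ge\omega_\ell\max_{i\le\ell}(v_i^\top d)^2\qquad\text{for all }d, \tag{5}
\]

\[
\lVert a\rVert^2\le\omega_\ell\sum_{v\in V}(v^\top a)^2\qquad\text{for }a\in U_{\ell-1}^\perp. \tag{6}
\]

There are finitely many possible lists \((v_1,\dots,v_p)\). It therefore suffices to obtain constants that depend on this list but not on the weights.

**Step 2: a finite family of subspaces.** Let \(E_p=\{e_1,\dots,e_p\}\). For \(\ell=p-1,\dots,0\), form a finite set \(E_\ell\subset U_\ell\) by collecting one basis of \(\operatorname{span}(E)\cap U_\ell\) for each \(E\subset E_{\ell+1}\). Let \(\mathcal F\) consist of the spans of all subsets of \(E_0\cup\dots\cup E_p\).

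The family \(\mathcal F\) is finite, contains \(\{0\}\), and is closed under \(F\mapsto F+\mathbb Re_j\). It is also closed under \(F\mapsto F\cap U_\ell\). To see this, we show by downward induction that \(F\cap U_\ell\) is spanned by elements of \(E_0\cup\dots\cup E_\ell\). The case \(\ell=p\) is the definition. Given the claim for \(\ell+1\), write \(F\cap U_{\ell+1}=F'+\operatorname{span}(E)\), where \(E\subset E_{\ell+1}\) and \(F'\) is spanned by elements of \(E_0\cup\dots\cup E_\ell\). Since \(F'\subset U_\ell\),

\[
F\cap U_\ell=F'+\bigl(\operatorname{span}(E)\cap U_\ell\bigr),
\]

which proves the claim for \(\ell\).

**Step 3: the penalty.** Attach to each \(F\in\mathcal F\) the binary digits

\[
\xi_\ell(F)=\dim(F\cap U_\ell)-\dim(F\cap U_{\ell-1}).
\]

For a constant \(K>1\), to be chosen below, define

\[
m_\ell(F)=K^{\sum_{i\le\ell}\xi_i(F)2^{p-i}},\qquad
W(F)=\sum_{\ell=1}^p\omega_\ell\,m_\ell(F)^2,
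\]

\[
h(b)=-\tfrac12\max\{W(F):F\in\mathcal F,\ b\in F^\perp\}.
\]

Given \(z\), choose \(F\in\mathcal F\) to minimize

\[
\lVert z-\Pi_Fz\rVert^2-W(F). \tag{7}
\]

Then \(\hat\beta=\Pi_Fz\) solves (2). Write \(m=m_p(F)\), and note that \(1\le m_\ell(F)\le m\le K^{2^p}\).

**Step 4: the shrinkage is at most a constant times \(m\).** Put \(z^\ell=\Pi_{F\cap U_\ell}z\), so that \(z^0=z\) and \(z^p=\hat\beta\). These are projections onto decreasing subspaces. Fix \(\ell\ge1\) and let \(d=z^{\ell-1}-z^\ell\). By Pythagoras' theorem and the optimality of \(F\) in (7),

\[
\lVert d\rVert^2\le\lVert z-\hat\beta\rVert^2-\lVert z-z^{\ell-1}\rVert^2
\le W(F)-W(F\cap U_{\ell-1})\le p\,\omega_\ell m^2 .
\]

The last inequality holds because \(F\) and \(F\cap U_{\ell-1}\) share their first \(\ell-1\) digits. By (5), \(|v_i^\top d|\le\sqrt p\,m\) for \(i\le\ell\).

Let \(d'\) be the Euclidean projection of \(d\) onto \(F\cap U_\ell\). It is a fixed linear function of \((v_i^\top d)_{i\le\ell}\), so \(\lVert d'\rVert_2\) is at most a constant times \(m\). The map \(\Pi_{F\cap U_\ell}\) sends \(d\) to zero and fixes \(d-d'\). Hence

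\[
d=(I-\Pi_{F\cap U_\ell})\,d'.
\]

By (P2), this operator is bounded independently of the weights. Summing over \(\ell\), and using that \(\mathcal F\) is finite, gives

\[
\lVert z-\hat\beta\rVert_\infty\le c_1m, \tag{8}
\]

where \(c_1\) does not depend on \(z\), \(K\), or the weights.

**Step 5: nonzero estimates are much larger than \(m\).** Suppose that \(\hat\beta_j\ne0\). Then \(e_j\notin F\). Put \(F^+=F+\mathbb Re_j\), and let \(\ell\ge1\) be the first index with \(e_j\in F+U_\ell\). The dimension formula gives

\[
\dim(F^+\cap U_i)=\dim(F\cap U_i)+\mathbf 1[i\ge\ell].
\]

Passing from \(F\) to \(F^+\) thus changes digit \(\ell\) from zero to one and leaves the other digits unchanged. No \(m_i\) decreases. Since \(2^{p-\ell}=1+\sum_{i>\ell}2^{p-i}\), we also have \(m_\ell(F^+)\ge Km\). Therefore

\[
W(F^+)-W(F)\ge\omega_\ell(K^2-1)m^2. \tag{9}
\]

Because \(e_j\notin F+U_{\ell-1}\), there is an \(a\in(F+U_{\ell-1})^\perp\) with \(a_j=1\). Fix one such vector for each pair \((F,j)\). By (6), \(\lVert a\rVert^2\le c_2^2\omega_\ell\), where \(c_2\) does not depend on \(z\), \(K\), or the weights.

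Now \(\hat\beta-\hat\beta_ja\in(F^+)^\perp\). Also \(\langle z-\hat\beta,a\rangle=0\), since \(a\in F^\perp\). Hence

\[
\lVert z-\Pi_{F^+}z\rVert^2-\lVert z-\hat\beta\rVert^2\le\hat\beta_j^2\lVert a\rVert^2\le c_2^2\,\omega_\ell\,\hat\beta_j^2 .
\]

By the optimality of \(F\), the left side is at least \(W(F^+)-W(F)\). Together with (9), this yields

\[
|\hat\beta_j|\ge m\sqrt{K^2-1}\,/\,c_2. \tag{10}
\]

**Step 6: the window.** Choose \(K\) so that \(\sqrt{K^2-1}>c_2(c_1+1)\). If \(\hat\beta_j\ne0\), then (8) and (10) give \(|z_j|>m\ge1\). If \(\hat\beta_j=0\), then (8) gives \(|z_j|\le c_1K^{2^p}\). The penalty thus has the window \([1,c_1K^{2^p}]\), which proves that \(\Gamma_p<\infty\).

**Two features.** Theorem 3.4 gives \(\Gamma=1+2\eta\le3\). If \(x_1\le x_2\) and \(0<q_1<q_2\to0\), then \(B_{12}\to1\). Hence \(\Gamma_2=3\).

**The lower bound.** Alon and Vũ (1997) proved that there are invertible zero–one matrices \(Q\) of order \(p-1\) whose inverse has an entry with \(|(Q^{-1})_{ki}|\ge p^{(1/2-o(1))p}\). Put \(g=Q^{-1}e_i\). The origin and the rows of the zero–one matrix \([\,Q\ \ e_i\,]\) affinely span the hyperplane \(x_p=\sum_{l<p}g_lx_l\).

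Mix the uniform distribution on these points with mass \(\epsilon\) at \(e_p\). The resulting covariance is positive definite. As \(\epsilon\to0\), the covariance of the first \(p-1\) features has a nonsingular limit, so the coefficients from regressing \(x_p\) on them converge to \(g\). The \(k\)th of these coefficients is \(-\tau_pA_{pk}\). A single elimination step now gives

\[
\Gamma\ge N(Ae_k)\ge\tau_p|A_{pk}|\longrightarrow|g_k|. \qquad∎
\]

### B.5 Proof of Theorem 3.4

**The lower bound.** Start at \(b=Ae_k\) and sweep cyclically through the indices other than \(k\). By (P1), \(b\) converges to the projection of \(Ae_k\) onto \(\mathbb Re_k\), which is \(e_k/\nu_k\). Thus \(\Sigma b\) travels from \(e_k\) to a point arbitrarily close to \(\Sigma e_k/\nu_k\). Sweeps through all indices then take it arbitrarily close to zero. The total charge is the \(\ell_1\) length of this path, so

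\[
N(Ae_k)\ge\lVert\Sigma e_k/\nu_k-e_k\rVert_1+\lVert\Sigma e_k/\nu_k\rVert_1
=1+2\sum_{j\ne k}|B_{kj}|.
\]

**Two features.** Repeating an index immediately costs nothing, so only the two alternating sequences matter. Let \(\{j,k\}=\{1,2\}\) and let \(\rho\) be the correlation, so that \(\tau_j=(1-\rho^2)\nu_j\). Dropping \(j\) costs \(\tau_j|b_j|\) and leaves \((\Sigma b)_k\,e_k/\nu_k\).

Starting from \(e_k/\nu_k\), dropping \(k\) and then \(j\) costs \((1-\rho^2)(1+|B_{kj}|)\) and leaves \(\rho^2e_k/\nu_k\). Summing the geometric series proves (3). Substituting \(b=Ae_k\), and using \(\tau_j|A_{jk}|=|B_{kj}|\), gives \(N(Ae_k)=1+2|B_{kj}|\).

**Variance scaling.** We use the standard coherence argument (see Lounici, 2008). With \(R=z-\hat\beta\), the optimality conditions for \(h(b)=\lambda\sum_j\nu_j|b_j|\) are

\[
R_k+\sum_{j\ne k}B_{kj}R_j=\lambda g_k,
\]

where \(|g_k|\le1\), and \(g_k=\operatorname{sign}\hat\beta_k\) if \(\hat\beta_k\ne0\). Hence \(\lVert R\rVert_\infty\le\lambda/(1-\eta)\).

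If \(\hat\beta_k=0\), then \(|z_k|=|R_k|\le\lambda/(1-\eta)\). Otherwise,

\[
|z_k|\ge g_kz_k>g_kR_k\ge\lambda-\frac{\eta\lambda}{1-\eta}=\lambda\,\frac{1-2\eta}{1-\eta}.
\]

This is a window with ratio \(1/(1-2\eta)\), and Lemma A.2 gives the upper bound on \(\Gamma\). ∎

### B.6 Proof of Proposition 4.1

Let \(\theta\in\mathbb R^{p+1}\) hold the values of the linear predictor at the levels. In both codings \(b=L\theta\), where each row of \(L\) has the form \((e_i-e_l)^\top\). Least squares estimates \(\theta\) by the level means, so \(A=(p+1)LL^\top\) and \(\tau_j=1/(2p+2)\).

The absolute partial correlations equal \(1/2\) for all pairs under dummy coding. Under cumulative coding, they equal \(1/2\) for adjacent pairs and zero otherwise. The stated values of \(\gamma\) are half the spectral radii of the complete graph and the path on \(p\) vertices.

If \(b_j=\theta_i-\theta_l\), then \(D_j\) replaces \(\theta_i\) and \(\theta_l\) by their average, at the cost \(|\theta_i-\theta_l|/(2p+2)\). By the triangle inequality, this lowers

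\[
\sum_{s<t}|\theta_s-\theta_t|
\]

by at least \(|\theta_i-\theta_l|\). The vector \(Ae_k\) corresponds to \(\theta=(p+1)L^\top e_k\), for which the sum equals \(2p(p+1)\). Every elimination sequence from \(Ae_k\) therefore costs at most \(p\), so \(\Gamma\le p\).

Under cumulative coding, \(B_{kj}=j/k\) for \(j<k\), and \(B_{kj}=(p+1-j)/(p+1-k)\) for \(j>k\). Hence \(\eta=(p-1)/2\), and Theorem 3.4 gives \(\Gamma\ge p\). ∎
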